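# A Sharp Eaves Type Theorem for Continuous and Mixed-Integer Quadratic Fractional Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nghi [J. Convex Analysis 28 (2021) 1073–1086] gave sufficient conditions for a ratio of quadratic functions to attain its infimum under convex quadratic constraints, assuming a condition (H) on certain recession directions. We replace (H) by a strictly weaker polyhedral condition (W). We show that (W) is equivalent to weak asymptotic linearity, and that every direction violating it gives a counterexample. Under (W), the Eaves inequalities at the level of one feasible point are necessary and sufficient for solvability. Integer variables are allowed if the Hessians and the linear parts of the constraints are rational.

Suppose further that all data are rational, that the quadratic terms of the $m_1$ nonlinear constraints involve only integer variables, and that (W) holds on a possibly larger cone. Then solvability is decidable, and a solvable problem has a solution whose norm has logarithm polynomially bounded in the input size and $2^{m_1}$. This covers all rational linearly constrained problems.

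**Keywords:** Quadratic fractional program, mixed-integer program, Eaves theorem, weakly asymptotically linear set, size of solutions.

**2020 Mathematics Subject Classification:** 90C32, 90C11, 90C20.

## 1. Introduction

We study the quadratic fractional programming (QFP) problem

$$(P)\qquad \text{minimize}\quad f(x):=\frac{f_1(x)}{f_2(x)}\quad\text{subject to}\quad x\in X:=\mathcal F\cap(\mathbb Z^p\times\mathbb R^{n-p}),$$

where $f_j(x)=\frac12x^TA_jx+a_j^Tx+\alpha_j$ and

$$\mathcal F:=\{x\in\mathbb R^n: g_i(x):=\tfrac12x^TB_ix+b_i^Tx+\beta_i\le0,\ i=1,\dots,m\}.$$

All matrices are symmetric and the $B_i$ are positive semidefinite. *Throughout, $X\ne\emptyset$ and $f_2>0$ on $X$. If $p\ge1$, then $A_1,A_2,B_i,b_i$ are rational.* In the continuous case $p=0$ the data may be real.

A quadratic function that is bounded below on a polyhedron has a minimizer there (Frank and Wolfe [11]). Eaves [10] replaced boundedness by two inequalities on recession directions. The Frank–Wolfe theorem survives one convex quadratic constraint but not two (Luo and Zhang [19]). Lee, Li and Pham [17] recently extended it to one convex polynomial constraint. These results presuppose boundedness, which Eaves' inequalities no longer guarantee. An Eaves type theorem for several quadratic constraints is due to Tam and Nghi [24].

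For integer variables, attainment of quadratic objectives goes back to Bank, Hansel and Mandel [2, 3]. Del Pia and Sommerfeld [9] showed that the decisive property of $\mathcal F$ is *bounded curvature*, meaning that every $B_ix$ is bounded on $\mathcal F$.

For ratios, Lara [16] treated affine denominators on asymptotically linear sets. Attainment tests based on theorems of the alternative for two quadratic functions appear in [22, 26]. The closest result is Theorem 4.1 of Nghi [21], for $p=0$. It yields a solution if Eaves' inequalities hold at every feasible $x$ at the level $f(x)$, and if every nonlinear constraint is constant along the critical directions, which is assumption (H). These conditions are not necessary, and they give no bound on a solution.

We improve that theorem in four respects.

1. Assumption (H) is weakened to a condition (W), which is the weakest possible in the sense of Theorem 4.4.
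2. Under (W), the conditions become necessary and sufficient.
3. Integer variables are allowed.
4. Under the additional assumptions listed in the abstract, we bound the size of a solution and obtain a finite test for solvability.

For linear constraints, the last result extends the polynomial size bounds of Vavasis [25] and of Del Pia, Dey and Molinaro [8] to minimizers of ratios. The new difficulty is that the critical level and the critical directions of a ratio can be irrational even when the data are rational.

Section 2 collects the tools. Section 3 characterizes weak asymptotic linearity of $\mathcal F$. The Eaves type theorem is proved in Section 4, and the size bound and the finite test in Section 5.

## 2. Preliminaries

Let $\alpha:=\inf_Xf$ and let $G$ be the solution set of (P). Put $\Lambda:=\mathbb Z^p\times\mathbb R^{n-p}$ and $B:=\sum_iB_i$, and let $m_1$ be the number of nonzero $B_i$. Since $Bh=0$ forces $B_ih=0$ for all $i$, the recession cone of $\mathcal F$ is

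$$\mathcal F^\infty=\{h: Bh=0,\ b_i^Th\le0,\ i=1,\dots,m\}.$$

As in [21], $Null(Q):=\{h:h^TQh=0\}$, and $Q$ is *copositive on $\mathcal F$* if $h^TQh\ge0$ on $\mathcal F^\infty$.

The letter $M$ denotes a constant $\ge1$ that may grow from one occurrence to the next. It depends only on the constraints and on the quadratic function under discussion, never on the points considered. We use two standard facts about a nonempty polyhedron $\Pi=\{z:Dz\le c\}$, with $M$ depending only on $D$.

- Hoffman's bound [12]: $\operatorname{dist}(z,\Pi)\le M\|(Dz-c)^+\|_\infty$.
- Every point of $\Pi$ is $v+u$ with $v\in\Pi$, $\|v\|\le M\|c\|_\infty$ and $Du\le0$.

**Sizes.** This paragraph is needed only for Theorem 4.1(d) and Section 5. For rational data, let $\sigma$ be the encoding length of (P), and let $N\ge\sigma$. Let $\vartheta$ be a real root of a nonzero integer polynomial of degree and encoding length $N^{O(1)}$. All exponents $O(1)$ are absolute constants.

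An element of $\mathbb Q(\vartheta)$ is *short* if its logarithmic Weil height is $N^{O(1)}$. For a rational number this means encoding length $N^{O(1)}$. Vectors, matrices and polynomials are short if their entries are. In dimension $N^{O(1)}$ the following facts hold.

- **(S1)** A nonzero short number has absolute value between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$. Quotients, determinants, and sums and products of $N^{O(1)}$ short numbers are short [5, Chapter 1]. So are the rational coordinates of a short number in the power basis of $\mathbb Q(\vartheta)$, as one sees by taking traces.
- **(S2)** By Cramer's rule, a nonempty polyhedron is described by short inequalities if and only if it is generated by short points and directions (cf. [23, Chapter 10]). We then call it short. For short $D$, the two polyhedral constants above are at most $2^{N^{O(1)}}$.
- **(S3)** A short quadratic function attains its minimum over a short polytope at a short point (cf. [25]). Indeed, take the face containing a minimizer in its relative interior. The points of this face that are stationary relative to its affine hull form a short polytope on which the function is constant.

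Every $M$ below is a product of $N^{O(1)}$ factors supplied by these facts. Hence **$M\le2^{N^{O(1)}}$ whenever the data are short.**

**Frames.** Fix a finite set of generators of $\mathcal F^\infty$. We choose them integral if the $B_i,b_i$ are rational, and also short if all data are rational. A *frame* is a matrix $R$ whose $\nu\ge0$ columns are linearly independent generators. Every $h\in\mathcal F^\infty$ equals $Ry$ for some frame and some $y\ge0$. Moreover, $X+R\mathbb Z_+^\nu\subset X$.

Let $q$ be a quadratic function whose Hessian $Q$ is copositive on $\mathcal F$, and put $U:=R^TQR$. If $d\ge0$ and $d^TUd=0$, then $d$ minimizes the form on $\mathbb R^\nu_+$. Thus $Ud\ge0$, and $(Ud)_i=0$ whenever $d_i>0$. With $e_t:=\lceil td\rceil-td$, this gives

$$q(x+R\lceil td\rceil)=q(x+Re_t)+t\,\nabla q(x)^TRd\qquad(t\ge0).\tag{1}$$

The next lemma is the easy half of Eaves' theorem. Compare [7] for integer programs with real objectives.

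**Lemma 2.1.** *If a quadratic function $q$ with Hessian $Q$ is bounded below on $X$, then $Q$ is copositive on $\mathcal F$, and $\nabla q(x)^Th\ge0$ for all $x\in X$ and $h\in\mathcal F^\infty\cap Null(Q)$.*

**Proof.** Let $x\in X$ and $h=Rd$ with $d\ge0$. The points $x+R\lceil td\rceil$ belong to $X$, and $q$ equals $\frac12t^2h^TQh+O(t)$ there as $t\to\infty$. This gives copositivity. The second assertion then follows from (1). □

Part (ii) of the following lemma is a homogeneous form of an error bound of Luo and Sturm [18]. We prove it in order to control the constant.

**Lemma 2.2.** *Let $Q$ be copositive on $\mathcal F$.*

(i) *For each frame $R$, with $U=R^TQR$, there is a finite set $\mathcal D(R)$ of nonzero vectors $d\ge0$ with $d^TUd=0$ such that every $y\ge0$ can be written as*

$$y=\tilde y+\sum_{j\in J}t_jd^j,\qquad \tilde y\ge0,\quad \|\tilde y\|^2\le M\,\tilde y^TU\tilde y,\tag{2}$$

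*where $|J|\le\nu$, $t_j>0$ and $d^j\in\mathcal D(R)$. The vectors in $\mathcal D(R)$ can be taken integral if $U$ is rational, and short if $U$ is short.*

(ii) *$\operatorname{dist}(u,\mathcal F^\infty\cap Null(Q))^2\le M\,u^TQu$ for all $u\in\mathcal F^\infty$.*

**Proof.** (i) For each nonempty $S\subset\{1,\dots,\nu\}$, choose a minimizer $d_S$ of the form on the face of the standard simplex indexed by $S$. By (S3) it can be taken rational or short when $U$ is. Let $\mathcal D(R)$ consist of those $d_S$ with value zero, with denominators cleared in the rational case.

Given $y\neq0$, let $S$ be its support. If $d_S$ has value zero, subtract from $y$ the largest multiple of $d_S$ that keeps it nonnegative. This shrinks the support. After at most $\nu$ steps we reach either $0$ or a vector whose face of the simplex has a positive minimum. This proves (2).

(ii) Write $u=Ry$ and use (2). Since $Ud^j\ge0$,

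$$u^TQu\ge\tilde y^TU\tilde y+\sum_{i,j}t_it_j(d^i)^TUd^j.$$

Each $(d^i)^TUd^j$ is zero or at least $1/M_0$, for a constant $M_0$. Hence the $d^j$ with $t_j^2>M_0u^TQu$ are pairwise $U$-orthogonal. Their part $y^0$ of the sum in (2) satisfies $Ry^0\in\mathcal F^\infty\cap Null(Q)$ and $\|y-y^0\|^2\le Mu^TQu$. □

## 3. Weakly asymptotically linear sets

Let $K\subset\mathcal F^\infty$ be a nonempty cone. Following [21], $\mathcal F$ is a *$K$-wal set* if, whenever $x^k\in\mathcal F$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to h\in K$, there is $\delta>0$ with $x^k-th\in\mathcal F$ for all $t\in(0,\delta)$ and all large $k$. The notion is close to asymptotic linearity [1] and to retractive directions [4]. By [21, Theorem 3.4], it is implied by

$$(H)\qquad b_i^Th=0\ \text{ for all }h\in K\text{ and all }i\text{ with }B_i\ne0.$$

**Definition 3.1.** For $h\in\mathcal F^\infty$, put $I(h):=\{i:b_i^Th=0\}$ and

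$$C(h):=\{u: B_iu=0,\ b_i^Tu\le0\ \ \forall i\in I(h)\}.$$

Condition **(W)** holds at $h$ if $Bu=0$ for all $u\in C(h)$. It holds on $K$ if it holds at every $h\in K$.

For a given $h$, this can be checked by linear programming. Clearly (H) implies (W).

**Theorem 3.2.** *The following statements are equivalent:*

(i) *(W) holds on $K$;*

(ii) *$\|Bx\|^2\le M(1+\operatorname{dist}(x,K))$ for all $x\in\mathcal F$;*

(iii) *$\mathcal F$ is a $K$-wal set.*

**Proof.** (i)⇒(ii): Let $x\in\mathcal F$, $h\in K$ and $z:=x-h$. For $i\in I(h)$ we have $g_i(z)=g_i(x)\le0$. Hence $b_i^Tz\le-\beta_i$ and $\|B_iz\|^2\le M(1+\|z\|)$. Hoffman's bound gives $u\in C(h)$ with $\|z-u\|^2\le M(1+\|z\|)$. The constant is uniform in $h$ because there are finitely many sets $I(h)$. Since $Bh=Bu=0$, we have $Bx=B(z-u)$. Now take the infimum over $h\in K$.

(ii)⇒(iii): For a sequence as in the definition, $\operatorname{dist}(x^k,K)=o(\|x^k\|)$. Therefore

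$$0\le(x^k)^TB_ix^k\le(x^k)^TBx^k\le M\|Bx^k\|^2=o(\|x^k\|),$$

and so $g_i(x^k)/\|x^k\|\to b_i^Th$. For each $i$, either $b_i^Th=0$ or $g_i(x^k)\to-\infty$. In both cases $g_i(x^k-th)=g_i(x^k)-tb_i^Th\le0$ for $t\in(0,1)$ and large $k$.

(iii)⇒(i): Suppose that $h\in K$, $u\in C(h)$ and $Bu\ne0$. Then $u^TB_iu>0$ for some $i\notin I(h)$. In particular $h\neq0$, and we may assume $\|h\|=1$. Fix $x\in\mathcal F$ and set

$$t_k:=\max_{i\notin I(h)}\frac{g_i(x+ku)}{|b_i^Th|},\qquad x^k:=x+ku+t_kh.$$

Then $x^k\in\mathcal F$, and $t_k/k^2$ has a positive limit, so $x^k/\|x^k\|\to h$. Some constraint outside $I(h)$ is active at $x^k$. Thus $x^k-th\notin\mathcal F$ for all $t>0$, contrary to (iii). □

By (ii), a set of bounded curvature satisfies (W) on every $K$. So (W) is a directional version of the condition in [9].

**Example 3.3.** Let $\mathcal F=\{x\in\mathbb R^3:x_1\ge1,\ x_1^2\le x_2,\ x_1^2\le x_3\}$ and $h=(0,1,0)$. Then $C(h)=\{u:u_1=0,\ u_3\ge0\}$, so (W) holds at $h$. However, (H) fails at $h$, and $\mathcal F$ does not have bounded curvature. □

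## 4. An Eaves type theorem

For $\lambda\in\mathbb R$, put $q_\lambda:=f_1-\lambda f_2$, $Q_\lambda:=A_1-\lambda A_2$ and

$$K(\lambda):=\mathcal F^\infty\cap Null(Q_\lambda),\qquad K_*:=\mathcal F^\infty\cap Null(A_1)\cap Null(A_2)\subset K(\lambda).$$

The *Eaves inequalities at level $\lambda$* are

$$h^TQ_\lambda h\ge0\quad\forall h\in\mathcal F^\infty,\tag{3}$$

$$\nabla q_\lambda(x)^Th\ge0\quad\forall x\in X,\ \forall h\in K_*.\tag{4}$$

Let $r$ be the supremum of the levels satisfying (3), and let $\rho\le r$ be the supremum of those satisfying both (3) and (4). The values $\pm\infty$ are allowed.

By Lemma 2.1 applied to $f_2$, the left sides of (3) and (4) are nonincreasing in $\lambda$. So (3) holds exactly for $\lambda\le r$, and (3)–(4) hold exactly for $\lambda\le\rho$. Moreover,

$$K(\lambda)=K_*\quad\text{for }\lambda<r.\tag{5}$$

Indeed, if $\lambda<\lambda'<r$, then $h^TQ_\lambda h$ is the sum of $h^TQ_{\lambda'}h$ and $(\lambda'-\lambda)h^TA_2h$, and both are nonnegative on $\mathcal F^\infty$.

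**Theorem 4.1.** (a) *We have $\alpha\le\rho$. If $\alpha$ is finite, then $\nabla q_\alpha(x)^Th\ge0$ for all $x\in X$ and $h\in K(\alpha)$.*

*In (b)–(d), assume that (W) holds on $K_*$.*

(b) *The following statements are equivalent:*

- (i) *(P) has a solution;*
- (ii) *some $x^0\in X$ satisfies $f(x^0)\le\rho$, that is, (3) and (4) hold at the level $f(x^0)$;*
- (iii) *some $x^0\in X$ satisfies $f(x^0)\le r$, and every $x\in X$ with $f(x)<f(x^0)$ satisfies*

$$\big(\nabla f_1(x)-f(x)\nabla f_2(x)\big)^Th\ge0\quad\forall h\in K_*.\tag{6}$$

(c) *If $G\ne\emptyset$ and $\alpha<r$, then $G$ is compact if and only if $\nabla q_\alpha(x)^Th>0$ for all $x\in G$ and $h\in K_*\setminus\{0\}$.*

(d) *Let the data be rational, let $G\neq\emptyset$, and let $\lambda\in[\alpha,r)$ be a rational number of encoding length $\langle\lambda\rangle$. Then $G$ contains a point of norm at most $2^{(\sigma+\langle\lambda\rangle)^{O(1)}}$.*

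The proof rests on the following estimate. It starts from a decomposition of the kind used in [8] and in the proof of [9, Theorem 4.6].

**Lemma 4.2.** *Let $q$ be a quadratic function whose Hessian $Q$ is copositive on $\mathcal F$, and let (W) hold on $K:=\mathcal F^\infty\cap Null(Q)$. Every $x\in X$ can be written as $x=v+Ry$, with $v\in X$, a frame $R$ and a positive integer vector $y$, so that the following holds. If $y$ is split as in (2), $\tau_j\in[0,1]$, and*

$$x':=v+R\Big(\tilde y+\sum_{j\in J}\tau_jd^j\Big)$$

*satisfies $q(x')\le0$, then $\|v\|,\|\tilde y\|,\|x'\|\le M$.*

**Proof.** Put $s:=1+\|Bx\|$. The polyhedron

$$\{z: Bz=Bx,\ b_i^Tz\le-\beta_i-\tfrac12x^TB_ix,\ i=1,\dots,m\}$$

contains $x$, lies in $\mathcal F$, and has recession cone $\mathcal F^\infty$. Its right-hand sides are bounded by $Ms^2$. Hence $x=v^0+Ry^0$ with $v^0\in\mathcal F$, $\|v^0\|\le Ms^2$ and $y^0\ge0$. Put $y:=\lfloor y^0\rfloor$ and $v:=x-Ry=v^0+R(y^0-y)$, and delete the columns of $R$ with $y_i=0$. Then $v\in X$ and $\|v\|\le Ms^2$.

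We have $x'\in\mathcal F$, $Bx'=Bx$ and $\|x'-R\tilde y\|\le Ms^2$. By (2),

$$0\ge q(x')\ge\|\tilde y\|^2/M-Ms^2\|\tilde y\|-Ms^4.$$

Thus $\|\tilde y\|,\|x'\|\le Ms^2$, and it remains to bound $s$.

Since $\|Bx'\|\le s$ and $b_i^Tx'\le-\beta_i$, Hoffman's bound gives $u\in\mathcal F^\infty$ with $\|x'-u\|\le Ms$. From $q(x')\le0$ we get $x'^TQx'\le M(1+\|x'\|)\le Ms^2$, and hence $u^TQu\le Ms^3$. Lemma 2.2(ii) yields $\operatorname{dist}(x',K)\le Ms^{3/2}$. By Theorem 3.2, $(s-1)^2\le Ms^{3/2}$. Therefore $s\le M$. □

**Proof of Theorem 4.1.** (a) If $\alpha$ is finite, then $q_\alpha\ge0$ on $X$, and Lemma 2.1 applies.

The other parts follow from one claim.

*Claim. Let $\lambda<r$ be rational and let $\gamma\le\lambda$. Suppose that (6) holds at every point of $X_\gamma:=\{x\in X:f(x)\le\gamma\}$. Then every $x\in X_\gamma$ can be moved to a point of norm at most $M$ by finitely many steps $z\mapsto z-h$ with $h\in K_*\setminus\{0\}$. The steps stay in $X$ and do not increase $f$.*

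Apply Lemma 4.2 to $q_\lambda$, which is possible by (5). The vectors $h^j:=Rd^j$ belong to $K_*\setminus\{0\}$. They also belong to $\Lambda$, because $R^TQ_\lambda R$ is rational when $p\ge1$.

Subtract each $h^j$ from $x$ exactly $\lfloor t_j\rfloor$ times. All intermediate points lie in $(v+\mathcal F^\infty)\cap\Lambda\subset X$. For a step from $z\in X_\gamma$, (6) gives

$$q_{f(z)}(z-h^j)=-\nabla q_{f(z)}(z)^Th^j\le0,\tag{7}$$

that is, $f(z-h^j)\le f(z)$. The final point has the form $x'$ of Lemma 4.2 and satisfies $q_\lambda(x')\le0$. This proves the claim.

(b) By (a), (i) implies (ii) with any $x^0\in G$. Statement (ii) implies (iii), since $\rho\le r$ and (4) holds at all levels up to $\rho$.

Assume (iii), with $x^0\notin G$. Choose a rational $\lambda$ with $\alpha<\lambda<f(x^0)$ and apply the claim with $\gamma=\lambda$. Then $\alpha$ is the infimum of $f$ on the nonempty compact set $\{x\in X:\|x\|\le M\}$, so it is attained.

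(c) Choose a rational $\lambda\in[\alpha,r)$. By (a), the claim applies with $\gamma=\alpha$, and $X_\alpha=G$. If the strict inequalities hold, (7) shows that no step from a point of $G$ is possible. So the closed set $G$ is bounded.

Conversely, let $\nabla q_\alpha(x)^Th=0$ with $x\in G$ and $0\ne h=Ry\in K_*$, $y\ge0$. In the splitting (2) for $Q_\lambda$ we have $\tilde y=0$, so $h=\sum t_jh^j$. By (a), $\nabla q_\alpha(x)^Th^j=0$ for each $j\in J$. Then $x+kh^j\in G$ for all $k\in\mathbb N$.

(d) Apply the claim with $\gamma=\alpha$. The data and $q_\lambda$ are short for $N=\sigma+\langle\lambda\rangle$. □

**Remark 4.3.** For $p=0$, Theorem 4.1 contains all four parts of [21, Theorem 4.1].

- Part (a) there assumes (H) on each $K(f(x))$, together with $f(x)\le r$ and (6) on $K(f(x))$, for every $x\in\mathcal F$. This implies (W) on $K_*$ and (iii).
- Part (b) there drops $f(x)\le r$, but assumes (H) and (6) for all $h\in\mathcal F^\infty$ with $h^TQ_{f(x)}h\le0$. This forces $f(x)\le r$. Otherwise $h^TQ_\lambda h<0$ for some $h\in\mathcal F^\infty$ and $\lambda<f(x)$, so $\varphi(t):=f(x+th)$ eventually drops below $\lambda$. Then $\varphi(t)\ge\lambda$ and $\varphi'(t)<0$ for some $t\geq0$, which violates the assumption at $x+th$.
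- The hypothesis of part (c) there gives $K_*=\{0\}$ and $\alpha<r=\rho$. Hence $G$ is compact, and its nonemptiness need not be assumed.
- Part (d) there follows from our part (a).

The next theorem shows that, for $p=0$, (W) holds on a cone $K$ *if and only if* Theorem 4.1(b) is valid for all objectives with $K_*\subset K$.

**Theorem 4.4.** *Suppose that (W) fails at $h\in\mathcal F^\infty$, where $h$ is integral if $p\ge1$. Then there is an objective with $f_2\equiv1$ for which $K_*=\mathbb R_+h$ and $\rho=+\infty$, but $\alpha=-\infty$.*

**Proof.** Take a generator $u$ of $C(h)$ with $Bu\ne0$, integral if $p\ge1$. Let $\pi$ be the orthogonal projection onto $h^\perp$. Choose a rational $c>\|\pi u\|^2/u^TBu$ and put

$$f_1(x):=\|\pi x\|^2-c\,x^TBx.$$

On $\mathcal F^\infty$ this form equals $\|\pi x\|^2$. Also $-h\notin\mathcal F^\infty$, because some $b_i^Th$ is negative. Hence (3) holds and $K_*=\mathbb R_+h$. Since $f_1$ is invariant under translations along $h$, (4) holds at every level.

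For $x\in X$ and $k\in\mathbb N$, the point $x+ku+th$ lies in $X$ for large integers $t$. Its value $f_1(x+ku)$ tends to $-\infty$ as $k\to\infty$. □

**Example 4.5.** On the set of Example 3.3, with any $p$, let

$$f(x)=\frac{x_3^2+x_2-x_1^2+4x_1}{x_3^2+x_2+1}.$$

Here $K_*=\mathbb R_+(0,1,0)$ and $r=\rho=1$. Since $f(4,16,16)<1$, a solution exists. All three hypotheses of [21, Theorem 4.1(a)] fail, because (H) fails and $f(1,1,1)=5/3$.

Now replace the constraint $x_1^2\le x_3$ by $x_3\ge0$. Then $\mathcal F^\infty$, $K_*$ and $\rho$ are unchanged, but (W) is lost. There is no solution, since $f>0$ on $X$ and $f(k,k^2,0)\to0$. □

If $f_2\equiv1$, then $\rho=\pm\infty$, and Theorem 4.1 gives the following.

**Corollary 4.6.** *Let $f_2\equiv1$ and let (W) hold on $\mathcal F^\infty\cap Null(A_1)$. Then solvability of (P), boundedness of $f_1$ from below on $X$, and the inequalities (3)–(4) are equivalent.*

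**Remark 4.7.** For convex constraints, this contains the sufficiency of bounded curvature [9, Corollary 4.3]. Rationality is needed when $p\ge2$: the function $(x_1-\sqrt2x_2)^2$ has $\rho=+\infty$ but no minimizer on $\{x\in\mathbb Z^2:x_2\ge1\}$.

## 5. Application to a class of QFP problems

Criterion (ii) of Theorem 4.1 asks for a feasible point at or below a given level. This can be a Diophantine question.

**Example 5.1.** Minimize $(x_1^2-2x_1x_2-\varepsilon)/(x_1^2+x_2^2)$ on $\{x\in\mathbb Z^2:x_2\ge1\}$. With $\tau=(1+\sqrt5)/2$, we have $K_*=\{0\}$, $\rho=r=-1/\tau$ and

$$q_\rho(x)=\tau^{-1}(\tau x_1-x_2)^2-\varepsilon.$$

By Theorem 4.1, a solution exists exactly when $\varepsilon>0$. Its size depends on how well $\tau$ can be approximated by rationals. □

We now show that the search can be confined to an explicit box. Throughout this section $N:=\sigma+2^{m_1}$, and we assume:

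- **(A1)** all data are rational;
- **(A2)** the forms $x^TB_ix$ involve only $x_1,\dots,x_p$;
- **(A3)** (W) holds on $K(r)$ if $r$ is finite, and on $K_*$ otherwise.

For linear constraints, (A2) and (A3) always hold. For pure integer problems, (A2) always holds.

**Theorem 5.2.** *There are absolute integer constants $c_1<c_2$ such that the following statements hold under (A1)–(A3).*

(i) *If (P) has a solution, it has one of norm at most $2^{N^{c_1}}$.*

(ii) *The numbers $\gamma_k:=\min\{f(x):x\in X,\ \|x\|_\infty\le2^{N^{c_k}}\}$, $k=1,2$, are well defined, and (P) has a solution if and only if $\gamma_1=\gamma_2$.*

(iii) *Solvability of (P) is decidable. For fixed $m_1$, it can be decided in polynomial time with an NP oracle.*

### 5.1. Auxiliary results

Let $x\in X$ with $\|x\|_\infty\le M$, where $M$ is an integer. By (A2), the *slice*

$$\Delta(x):=\{z\in\mathcal F:z_j=x_j\ (j\le p),\ \|z\|_\infty\le M\}$$

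is a short rational polytope with $x\in\Delta(x)\subset X$.

**Lemma 5.3.** *Let $U_1,U_2$ be short rational symmetric matrices of order $\nu\le n+1$. If*

$$\gamma:=\sup\{\lambda: y^T(U_1-\lambda U_2)y\ge0\ \ \forall y\ge0\}$$

*is finite, then it is a root of a nonzero short integer polynomial of degree at most $\nu$.*

**Proof.** A symmetric matrix fails to be copositive on $\mathbb R^\nu_+$ if and only if some principal submatrix has negative determinant and entrywise nonnegative adjugate [6]. So copositivity depends only on the signs of the minors. It is not constant near $\lambda=\gamma$. Hence some minor of $U_1-\lambda U_2$ vanishes at $\gamma$ without vanishing identically. □

Part (i) of the next lemma is a quantitative Kronecker theorem. Its derivation from flatness follows Kannan and Lovász [13]. Its use with algebraic directions follows Khachiyan and Porkolab [15], whose bounds are polynomial in fixed dimension. Short integer points associated with algebraic rays also occur in [27].

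**Lemma 5.4.** *Let $\nu\le n$.*

(i) *Let $L\subset\mathbb R^\nu$ be a short subspace, and let $\widehat L$ be the smallest rational subspace containing it. Then $\widehat L$ is short. For each short $\varepsilon>0$ there is $T\le2^{N^{O(1)}}$ with the following property: for every $w\in\mathbb Z^\nu+\widehat L$ there is an integer point $z\in w+\widehat L$ with $\operatorname{dist}(z-w,L)\le\varepsilon$ and $\|z-w\|\le T$.*

(ii) *A short polyhedron $\Pi\subset\mathbb R^\nu$ that contains an integer point contains a short integer point.*

**Proof.** (i) Expand a short basis of $L$ in the power basis of $\mathbb Q(\vartheta)$. The resulting rational vectors span $\widehat L$, so $\widehat L$ has a short integer basis. We may assume $w\in\widehat L\ne\{0\}$.

For $T\ge\varepsilon$, let $\Omega:=\{e\in\widehat L:\operatorname{dist}(e,L)\le\varepsilon,\ \|e\|\le T\}$. Suppose that $w+\Omega$ misses the lattice $\Gamma:=\mathbb Z^\nu\cap\widehat L$. By the flatness theorem [13], there is a nonzero $\xi\in\widehat L$ with $\xi^T\Gamma\subset\mathbb Z$ and $|\xi^Te|\le\omega$ on $\Omega$, where $\omega=O(\nu^2)$.

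In particular $\|\xi\|\le\omega/\varepsilon$. The products of $\xi$ with the integer basis of $\widehat L$ are therefore short integers, so $\xi$ is a short rational vector. By minimality of $\widehat L$, it is not orthogonal to $L$. By (S1), some basis vector $e$ of $L$ satisfies $|\xi^Te|\ge\|e\|/M$, with $M$ independent of $T$ and $w$. Since $Te/\|e\|\in\Omega$, we get $T\le\omega M$. Any larger $T$ therefore has the stated property.

(ii) Let $z\in\Pi$ be integral. Write the inequalities active at $z$ as equations and expand them in the power basis. The resulting short rational equations define an affine space $E_0\ni z$, and $z$ is interior to $\Pi\cap E_0$ relative to $E_0$. Let $C$ be the recession cone of $\Pi\cap E_0$. Put $L:=\operatorname{span}C$ and $E:=z+\widehat L\subset E_0$.

By (S2), $E$ contains a point $v$ of norm at most $M$. Write $\widehat L=\ker D$ with $D$ short and integral. Then $Dz=Dv$ is an integer vector of norm at most $M$, so $E$ is short.

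The short polyhedron $\Pi\cap E$ has affine hull $E$ and recession cone $C$. Choose short points $w$ and $h$ in the relative interiors of $\Pi\cap E$ and $C$, for example barycenters of short affine bases. By (S1), there is a short $\varepsilon>0$ such that $\Pi$ contains the $\varepsilon$-ball of $E$ about $w$, and $C$ contains the $\varepsilon$-ball of $L$ about $h$.

Part (i), applied to $w+(T/\varepsilon)h$, gives an integer point

$$(w+e)+(T/\varepsilon)(h+e'),\qquad e\in\widehat L,\quad e'\in L,\quad\|e\|,\|e'\|\le\varepsilon.$$

It lies in $\Pi$ and has norm at most $M$. □

The next proof uses the classical elimination of constraints along recession directions (cf. [14]).

**Lemma 5.5.** *If a short affine function $\ell(x)=c^Tx+c_0$ is negative somewhere on $X$, it is negative at a short rational point of $X$. In particular, $X$ contains a short rational point.*

**Proof.** Consider solutions in $\Lambda$ of a subsystem $\Sigma$ of $g_1\le0,\dots,g_m\le0,\ \ell<0$, starting with the whole system. The cone

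$$C:=\{h:B_ih=0,\ b_i^Th\le0\text{ for }g_i\in\Sigma\}$$

has short integer generators. Suppose that along some generator $h$ no function of $\Sigma$ increases and at least one decreases. Delete the decreasing functions, which decrease at a rate of at least $1/M$. A solution $x$ of the remaining system gives a solution $x+th$ of $\Sigma$ with an integer $0\le t\le M(1+\|x\|)^\kappa$. Here $\kappa=2$ if a nonlinear function was deleted, and $\kappa=1$ otherwise.

After at most $m+1$ deletions no such generator remains. Each generator of the final cone then either leaves all remaining functions constant, or satisfies $c^Th>0$ with $\ell\in\Sigma$. Let $V$ be the span of the generators of the first kind. Then $V$ contains $\{h\in C:c^Th\le0\}$, where the last inequality is omitted if $\ell\notin\Sigma$.

Hoffman's bound for this cone shows that every solution of the final system satisfies $\operatorname{dist}(x,V)\le M(1+\|x\|)^{1/2}$. By subtracting an integer combination of generators in $V$, we may also assume $\|x\|\le\operatorname{dist}(x,V)+M$. Hence $\|x\|\le M$.

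Now restore the deleted functions. Each step adds $N^{O(1)}$ to our bound on $\log(1+\|x\|)$, and at most $m_1$ steps double it. Since $2^{m_1}\le N$, we obtain $x\in X$ with $\ell(x)<0$ and $\|x\|\le M$. Finally, take a vertex of $\Delta(x)$ that minimizes $\ell$. The last assertion is the case $\ell\equiv-1$. □

### 5.2. Size of solutions and the finite test

**Proposition 5.6.** *Let $q$ be a short quadratic function with Hessian $Q$. If $Q$ is copositive on $\mathcal F$, assume that (W) holds on $\mathcal F^\infty\cap Null(Q)$. If $q\le0$ (respectively, $q<0$) at some point of $X$, then the same holds at a short point of $X$.*

**Proof.** *Step 1: directions of decrease.* Suppose that $Q$ is not copositive on $\mathcal F$. By (S3), there are a frame $R$ and a short $d\ge0$ with $d^TR^TQRd\le-1/M$. For a short $x^0\in X$ and $t\ge1$,

$$q(x^0+R\lceil td\rceil)\le-t^2/M+Mt.$$

This is negative for a short $t$, and we are done.

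So let $Q$ be copositive on $\mathcal F$. Suppose that $\nabla q(x)^TRd<0$ for some $x\in X$, some frame $R$ and some $d\in\mathcal D(R)$. By Lemma 5.5 we may take $x$ short. Then (1) and (S1) give a short point of $X$ with $q<0$. We may therefore assume

$$\nabla q(x)^TRd\ge0\quad\text{for all }x\in X,\text{ all frames }R\text{ and all }d\in\mathcal D(R).\tag{8}$$

*Step 2: making $q$ constant along the long directions.* Let $x\in X$ with $q(x)\le0$. Write $x=v+Ry$ as in Lemma 4.2 and split $y$ as in (2). Put $U:=R^TQR$, $\phi(z,w):=q(z+Rw)$ and $\ell_j(z):=\nabla q(z)^TRd^j$. Then

$$q(x)=\phi(v,\tilde y)+\sum_{j\in J}t_j\Big(\ell_j(v)+\tfrac12(y+\tilde y)^TUd^j\Big).$$

By (8) and $Ud^j\ge0$, all terms of the sum are nonnegative. So $\phi(v,\tilde y)\le0$, and Lemma 4.2 with $\tau_j=0$ gives $\|v\|,\|\tilde y\|\le M$. Consequently $\phi(v,\tilde y)\ge-M$, and

$$t_j\ell_j(v)\le M,\qquad t_j\,y^TUd^j\le M.\tag{9}$$

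Let $M_1\le2^{N^{O(1)}}$ be sufficiently large compared with the constants $M$ of this step, none of which depends on $M_1$. Since $|J|\le\nu$, there is $k\in\{0,\dots,\nu\}$ such that no $t_j$ lies in $(M_1^k,M_1^{k+1}]$. Put

$$J':=\{j:t_j>M_1^{k+1}\},\qquad y':=y-\sum_{j\in J'}t_jd^j,\qquad \ell:=\sum_{j\in J'}\ell_j.$$

Then $\|y'\|\le MM_1^k$, and (9) gives $\ell(v)\le M/M_1$. The entries of $y$ are at least $1$, and $Ud^j\ge0$ is short. So (9) and (S1) force $Ud^j=0$ for $j\in J'$.

At each vertex of $\Delta(v)$, the affine function $\ell$ is zero or at least $1/M$. Write $v$ as a convex combination of vertices. The vertices with $\ell>0$ have total weight at most $M\ell(v)<1$. Discarding them and renormalizing gives a point $v'$ with $\|v-v'\|\le M\ell(v)$ in the face

$$\Delta':=\{z\in\Delta(v):\ell_j(z)=0\ \ \forall j\in J'\}.$$

The function $\phi(\cdot,y')$ is $MM_1^k$-Lipschitz on $\Delta(v)$. Therefore

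$$\phi(v',y')\le\phi(v,y')+MM_1^k\ell(v)\le\phi(v,y')+\sum_{j\in J'}t_j\ell_j(v)=q(x).\tag{10}$$

With $L:=\operatorname{span}\{d^j:j\in J'\}$, we also have

$$\phi(z,w+e)=\phi(z,w)\qquad\forall z\in\operatorname{aff}\Delta',\ w\in\mathbb R^\nu,\ e\in L.\tag{11}$$

From now on $M$ absorbs the factor $M_1^{\nu}\le2^{N^{O(1)}}$.

*Step 3: returning to the lattice.* The affine space $E:=y+\widehat L$ contains the integer point $y$ and the point $y'$ of norm at most $M$. As in the proof of Lemma 5.4(ii), it is short. Take a short integer $M_2>\|y'\|_\infty$, and let $\mu$ be the minimum of $\phi$ on

$$\Delta'\times\{w\in E:\|w\|_\infty\le M_2\}.$$

By (10), $\mu\le q(x)\le0$. By (S3), $\mu$ is attained at a short point $(v^*,w^*)$.

Suppose that $\mu<0$, as is the case whenever $q(x)<0$. By (S1) and (11), there is a short $\varepsilon>0$ such that $\phi(v^*,w)<0$ whenever $\operatorname{dist}(w,w^*+L)\le\varepsilon$. Let $T$ be given by Lemma 5.4(i), and let $S$ be the support of $d:=\sum_{j\in J'}d^j$. Vectors of $\widehat L$ vanish outside $S$, so points of $E$ agree with $y$ there. Choose a short $t$ such that the entries of $w^*+td$ indexed by $S$ exceed $T$. Lemma 5.4(i), applied to $w^*+td$, gives a short integer point $\bar y\ge0$ with $\phi(v^*,\bar y)<0$. Thus $v^*+R\bar y$ is a short point of $X$ with $q<0$.

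Suppose finally that $\mu=0$. By (10), $(v',y')$ is then a minimizer. Let $\Phi$ be the face of $\Delta'$ containing $v'$ in its relative interior. The stationary points of $\phi$ restricted to $\operatorname{aff}\Phi\times E$ form a short affine space $Z$. It contains $(v',y')$, so $\phi=0$ on $Z$. By (11), it also contains $(v',y)$. Hence the short polyhedron

$$\{w\ge0:(z,w)\in Z\text{ for some }z\in\Phi\}$$

contains the integer point $y$. By Lemma 5.4(ii), it contains a short integer point $\bar y$. By (S2), $(\bar v,\bar y)\in Z$ for a short $\bar v\in\Phi$. Then $\bar v+R\bar y$ is a short point of $X$ with $q=0$. □

**Proof of Theorem 5.2.** (i) Let $G\ne\emptyset$, so that $-\infty<\alpha\le r$. By (A3), (W) holds on $K_*$. If $r=+\infty$, take a short rational $x^0\in X$ and apply Theorem 4.1(d) with $\lambda=f(x^0)$.

Let $r$ be finite. It is the least of the thresholds in Lemma 5.3 for the pairs $(R^TA_1R,R^TA_2R)$, where $R$ runs over the frames. So we may take $\vartheta=r$. Proposition 5.6, applied to $q_r$, gives a short $x^0\in X$ with $f(x^0)\le r$, and with $f(x^0)<r$ if $\alpha<r$.

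If $\alpha=r$, then $x^0\in G$. Otherwise $r-f(x^0)\ge1/M$ by (S1). Then there is a short rational $\lambda\in[f(x^0),r)$, and Theorem 4.1(d) applies.

(ii) By Lemma 5.5, we may enlarge $c_1$ so that $\gamma_1$ is well defined. If $G\ne\emptyset$, then $\gamma_1=\gamma_2=\alpha$ by (i).

In any case, a point attaining $\gamma_1$ lies in a simplex spanned by vertices of its slice. In barycentric coordinates on this simplex, $f=y^TU_1y/y^TU_2y$ with short rational $U_1,U_2$ and a positive denominator. So $\gamma_1$ is a threshold as in Lemma 5.3, and we may take $\vartheta=\gamma_1$.

If $G=\emptyset$, then $q_{\gamma_1}$ is negative somewhere on $X$. The hypothesis of Proposition 5.6 holds by (5) and (A3). Hence $f<\gamma_1$ at a short point of $X$. This gives $\gamma_2<\gamma_1$ for a sufficiently large absolute constant $c_2$.

(iii) By the same argument, both $\gamma_k$ are roots of nonzero short integer polynomials of degree at most $n+1$. So they are bounded by $2^{N^{O(1)}}$, and they are equal or differ by at least $2^{-N^{O(1)}}$. For a short rational $\lambda$, the inequality $\gamma_k\le\lambda$ means that $q_\lambda\le0$ at some point of $X$ in the $k$-th box. By (S3) applied to a slice, such a point can be taken rational of size $N^{O(1)}$. Bisection with $N^{O(1)}$ such questions decides whether $\gamma_1=\gamma_2$. □

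**Remark 5.7.** The dependence on $2^{m_1}$ cannot be removed. The problem of minimizing $\|x\|^2$ over the integer points with $x_1\ge2$ and $x_i^2\le x_{i+1}$, $i=1,\dots,m_1$, satisfies (A1)–(A3). Every feasible point has norm at least $2^{2^{m_1}}$.

**Remark 5.8.** In (A3), $K(r)$ cannot be replaced by $K_*$. By Matiyasevich's theorem [20] and the identity $2ab=(a+b)^2-a^2-b^2$, it is undecidable whether a system

$$z_i=x_i^2\ \ (i=1,\dots,k),\qquad \ell(x,z)=0,$$

with $\ell$ a rational affine map, has an integer solution. Minimize

$$\frac{\sum_i(z_i-x_i^2)+\|\ell(x,z)\|^2}{1+\|(x,z,t)\|^2}$$

over the integer points $(x,z,t)$ with $x_i^2\le z_i$. Then (A1) and (A2) hold, $K_*=\{0\}$, and $\alpha=0$. The infimum is attained exactly when the system is solvable. So this class admits neither a decision procedure nor a computable bound on the smallest solution.

## 6. Conclusions

Condition (W) describes exactly the recession directions along which $\mathcal F$ is weakly asymptotically linear (Theorem 3.2). When it holds on $K_*$, the Eaves inequalities at one feasible level characterize solvability of (P), also with integer variables under the stated rationality assumption (Theorem 4.1). No weaker assumption on the directions suffices for all objectives (Theorem 4.4). Under (A1)–(A3), the criterion leads to a size bound and a finite test (Theorem 5.2).

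We have not proved Theorem 5.2 when continuous variables occur in the quadratic terms of the constraints. In that case our only size bound is Theorem 4.1(d), which requires a rational level in $[\alpha,r)$.
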